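\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\val}{val}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\Fqm}{\mathbb F_{q^m}}
\newcommand{\Fb}{\overline{\mathbb F}}
\newcommand{\code}{\mathcal C}
\newcommand{\ball}{\mathcal B_\tau}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\br}{\mathbf r}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
{\LARGE\bfseries Sharp Thresholds for List Decoding $\Fqm$-Linear Codes
and Low-Rate Gabidulin Codes\par}

\vspace*{5mm}

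\begin{center}
\parbox{13cm}{\footnotesize
\textbf{Abstract.}
Wachter-Zeh's lower bound forces exponentially large lists at rank radius $\tau$ once the rate of a code of length $n\le m$ over $\Fqm$ exceeds $(1-\tau/n)(1-\tau/m)$ by a constant.
We determine how far this threshold can be lowered for $\Fqm$-linear codes. The answer is
$R^*=\min\{(1-\tau/n)(1-\tau/m),\,1-2\tau/m\}$.
At rate $R^*+\eps$, every nonzero $\Fqm$-linear code has an exponentially large list. At rate $R^*-\eps$, almost every long one has list size bounded in terms of $q$ and $\eps$.
Thus $\Fqm$-linearity lowers the list decoding capacity exactly when $m-n<\tau$.
We also show that almost every Gabidulin code of rate below a constant $R_0(\eps)$ has bounded lists at radius $(1-\eps)\min\{n,m/2\}$. This radius is optimal up to the factor $1-\eps$.}
\end{center}

\section{Introduction}
Gabidulin codes \cite{Gab} of length $n\le m$ over $\Fqm$ are linear over the large field $\Fqm$, as are most rank-metric codes in use.
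Wachter-Zeh \cite{WZ12,WZ13} proved that, for dimension $k$, some ball of rank radius $\tau\le n-k$ contains at least $q^{mk-(n-\tau)(m-\tau)}$ codewords.
For $m=n$, this rules out small lists beyond the Johnson radius.
Stronger bounds are known for particular codes whose parameters satisfy divisibility conditions \cite{RW,TZ}.

Up to a constant factor, Wachter-Zeh's bound holds for every code of the same size.
Its threshold is optimal for arbitrary codes and for $\Fq$-linear codes, by results of Ding \cite{Ding} and of Guruswami and Resch \cite{GR}.
The latter authors raised the question of what happens for $\Fqm$-linear codes, where their argument gives only lists of size exponential in $m$.
More recently, random Gabidulin codes of rate $R$ were shown to have bounded lists at radius $(1-R-\eps)n$ when $m/n$ is large enough \cite{GXYZ24,GXYZ25,YZ}.
For example, Yuan and Zhu \cite{YZ} take $m=O(n/\eps^2)$ for any fixed $q$.
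These results do not locate the threshold for a given ratio $m/n$.

Here we locate it for all ratios $m/n\ge1$.
Theorem~\ref{thm:lower} gives a second obstruction, at radius $(1-R)m/2$, which applies to every $\Fqm$-linear code.
The main result, Theorem~\ref{thm:linear}, is that there is no third one: when the rate is a constant below both thresholds, almost all long $\Fqm$-linear codes have bounded lists.
Theorem~\ref{thm:gab} shows that Gabidulin codes reach the optimal radius in the limit of small rate.
Both upper bounds are combinatorial, and we give no decoding algorithm.

\section{Preliminaries}
\subsection{Definitions and Notations}
Throughout, $q$ is a power of a prime $p$, the field $\Fb$ is an algebraic closure of $\Fqm$, and $0\le\tau\le n\le m$.
We write $x^{[i]}=x^{q^i}$ and apply this entrywise to vectors and matrices.
A \emph{linearized polynomial} $f(x)=\sum_i f_ix^{[i]}$ over $\Fqm$ defines an $\Fq$-linear map.
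The largest index with $f_i\ne0$ is its \emph{$q$-degree}, and the smallest is denoted by $\val f$.

For a word $\be\in\Fqm^n$, let $\ker\be=\{v\in\Fq^n:\be\cdot v=0\}$.
Its \emph{rank weight} is $n-\dim\ker\be$, the dimension of the $\Fq$-span of its entries.
The ball of rank radius $\tau$ with center $\br$ is $\ball(\br)$.
The space $\Fq^n$ has between $q^{w(n-w)}$ and $4q^{w(n-w)}$ subspaces of dimension $w$, and at least a quarter of the matrices of any given size over $\Fq$ have full rank. Hence
\begin{equation}\label{eq:ball}
\tfrac14\,q^{mn-(n-\tau)(m-\tau)}\le|\ball(\br)|\le4\,q^{mn-(n-\tau)(m-\tau)}.
\end{equation}

A \emph{linear $[n,k]$ code} always means a $k$-dimensional $\Fqm$-subspace of $\Fqm^n$.

\begin{definition}[Gabidulin Code \cite{Gab}]
An evaluation vector is a word $\bg\in\Fqm^n$ of rank weight $n$. For $k\le n$, it defines the linear $[n,k]$ code $\mathcal G_{\bg}(n,k)$ of all words $f(\bg)=(f(g_1),\dots,f(g_n))$, where $f$ is linearized of $q$-degree less than $k$.
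\end{definition}

For a matrix $P$, the symbol $\rk P$ denotes its ordinary rank over the field containing its entries.
If $P$ is a matrix over $\Fb$ with $n$ columns and $W\subseteq\Fq^n$ is an $\Fq$-subspace, we put $\rk(P|W)=\rk(PG)$, where the columns of $G$ form a basis of $W$.
Since $G^{[l]}=G$, we have
\begin{equation}\label{eq:frob}
\rk(P^{[l]}|W)=\rk(P|W).
\end{equation}

We use B\'ezout's theorem in the following form \cite[Sections 12.3 and 12.4]{Ful}. If $F_1,\dots,F_s\in\Fb[x_1,\dots,x_s]$ are nonzero and $\xi$ runs over their isolated common zeros, then
\begin{equation}\label{eq:bezout}
\sum_{\xi}\ \prod_{i=1}^s\ord_\xi F_i\ \le\ \prod_{i=1}^s\deg F_i,
\end{equation}
where $\ord_\xi$ is the order of vanishing at $\xi$.

\subsection{Problem Statement}
The maximum list size of a code $\code$ is $\ell(\code,\tau)=\max_{\br}|\ball(\br)\cap\code|$.
Averaging over $\br$ and using \eqref{eq:ball} recovers the bound of \cite{WZ12}, up to a constant factor, for every linear $[n,k]$ code:
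\begin{equation}\label{eq:wz}
\ell(\code,\tau)\ge\tfrac14\,q^{mk-(n-\tau)(m-\tau)}.
\end{equation}

\begin{problem}[Threshold for Large Lists]\label{prob}
Given $m$, $n$ and $\tau$, find the rate above which every linear code has exponentially large lists. Answer the same question for Gabidulin codes.
\end{problem}

Our results are expressed through the quantity
\begin{equation}\label{eq:Rstar}
R^*=R^*(m,n,\tau)=\min\left\{\Big(1-\frac\tau n\Big)\Big(1-\frac\tau m\Big),\ 1-\frac{2\tau}m\right\}.
\end{equation}
The first term is the threshold of \eqref{eq:wz}. For $\tau>0$, the second term is strictly smaller if and only if $\tau>m-n$.

\section{A Lower Bound on the List Size}
The list in the next theorem consists of multiples of one codeword whose entries are polynomials of small degree in a generator of $\Fqm$.
The underlying configuration of pairs of polynomials is known in finite geometry as a linear set of minimum size, see Jena and Van de Voorde \cite{JV}.
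What matters here is that no linear code can avoid it.

\begin{theorem}[Lower Bound for All Linear Codes]\label{thm:lower}
Let $\code$ be a linear $[n,k]$ code with $k\ge1$, and let $u=\lfloor m(n-k)/n\rfloor$. If $2\tau>u$, then
\[
\ell(\code,\tau)\ge q^{\min\{2\tau-u,\;m\}}.
\]
\end{theorem}

\begin{proof}
In this proof, polynomials are ordinary elements of $\Fq[X]$.
Let $\Fqm=\Fq(\theta)$.
As $u<m$, the words with all entries in $\langle1,\theta,\dots,\theta^u\rangle_{\Fq}$ form an $\Fq$-space of dimension $n(u+1)>m(n-k)$.
This space therefore contains a nonzero codeword $\bc=(c_1(\theta),\dots,c_n(\theta))$ with $\deg c_i\le u$.
Put $j=\lceil(u+1)/2\rceil\le\tau$, write
\[
c_i=a_i+X^jb_i,\qquad \deg a_i<j,\quad\deg b_i<u+1-j,
\]
and let $\br=(a_1(\theta),\dots,a_n(\theta))$.

Choose integers $0\le s_1\le\tau-j$ and $0\le s_2\le\tau-(u+1-j)$ with $s_1+s_2+1=\min\{2\tau-u,m\}$.
Up to a common scalar, there are
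$T(s_1,s_2)=(q^{s_1+1}-1)(q^{s_2+1}-1)/(q-1)$
pairs $(y,z)$ of nonzero polynomials with $\deg y\le s_1$ and $\deg z\le s_2$.
Let $N(s_1,s_2)$ count the coprime ones.
Removing the monic greatest common divisor gives $T(s_1,s_2)=\sum_{i\ge0}q^iN(s_1-i,s_2-i)$, so
\[
N(s_1,s_2)=T(s_1,s_2)-qT(s_1-1,s_2-1)=q^{s_1+s_2+1}-1.
\]
Together with $(1,0)$ and $(0,1)$, these pairs give $q^{s_1+s_2+1}+1$ points $(y(\theta):z(\theta))$ of the projective line over $\Fqm$.
They are distinct, because for two different pairs $y\tilde z-\tilde yz$ is nonzero of degree less than $m$.
At most one of the points has $\theta^jy(\theta)=z(\theta)$.
The others give distinct scalars $\lambda=z(\theta)/(\theta^jy(\theta)-z(\theta))$, and the $i$th entry of $\br+\lambda\bc$ is
\[
\frac{\theta^j}{\theta^jy(\theta)-z(\theta)}\cdot(ya_i+zb_i)(\theta).
\]
Since $\deg(ya_i+zb_i)<\tau$, the codeword $-\lambda\bc$ lies in $\ball(\br)$.
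\end{proof}

Observe that $2\tau-u\ge m\,(k/n-(1-2\tau/m))$.
Combining Theorem~\ref{thm:lower} with \eqref{eq:wz}, we obtain for $k\ge1$ and $0<\eps\le1$ that
\begin{equation}\label{eq:above}
k/n\ge R^*+\eps\quad\Longrightarrow\quad\ell(\code,\tau)\ge\tfrac14\,q^{\eps m}\ \text{ for every linear $[n,k]$ code }\code.
\end{equation}

\begin{example}
Take $n=100$, $m=120$ and $k=10$. A Gabidulin code with these parameters corrects $45$ errors uniquely, and the exponent in \eqref{eq:wz} is first positive at $\tau=74$.
Here $u=108$, so Theorem~\ref{thm:lower} applies from $\tau=55$ on. At $\tau=73$ it gives $q^{38}$ codewords, for every evaluation vector.
\end{example}

\section{The Structure of Large Lists}
Suppose that the error words in a list are combinations $\alpha E$ of the rows of a matrix $E\in\Fqm^{L\times n}$.
Each $v\in\ker(\alpha E)$ gives a linear equation in the entries of $E$, with coefficient vector $\alpha\otimes v=(\alpha_1v,\dots,\alpha_Lv)$.
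We show that if there are many well-spread vectors $\alpha$, then a bounded number of them almost determine $E$ on a suitable subspace of $\Fq^n$.
Counting such matrices then produces both terms of \eqref{eq:Rstar}.

\subsection{Matrices Depending on Parameters}
The first lemma says that, apart from a number of points independent of $n$, one can move away from any point without raising the rank by much.

\begin{lemma}\label{lem:arc}
Let $s,h,\Delta\ge1$ be integers. Let $M(x)$ be a matrix with $n$ columns whose entries are polynomials in $\Fb[x_1,\dots,x_s]$ of degree at most $\Delta$.
For all but at most $2h(2h\Delta)^s$ points $\xi\in\Fb^s$, there is $x(t)\in\Fb[[t]]^s$ with
\[
x(0)=\xi,\qquad x'(t)\ne0,\qquad\rk M(x(t))\le\rk M(\xi)+n/h.
\]
\end{lemma}

\begin{proof}
Put $y=\lfloor n/(2h)\rfloor+1$, so that $n/y<2h$ and $2y-2\le n/h$.
Say that $\xi$ has class $i$ if $iy\le\rk M(\xi)\le(i+1)y-1$. There are at most $2h$ classes.
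Let $Z_i$ be the common zero set of the minors of $M$ of order $(i+2)y-1$.
These minors have degree at most $\Delta n$, and they vanish to order at least $y$ at every point of class $i$.

Suppose that $Z_i$ has an isolated point. Take $s$ generic linear combinations of the minors.
Outside $Z_i$, each of them lowers the dimension of the common zero set by one, so this set is the union of $Z_i$ and finitely many points.
The isolated points of $Z_i$ are thus isolated common zeros.
By \eqref{eq:bezout}, at most $(\Delta n/y)^s\le(2h\Delta)^s$ of them have class $i$.

Every other point $\xi$ of class $i$ lies on an irreducible curve in $Z_i$.
A branch of this curve at $\xi$ gives a nonconstant $x(t)\in\Fb[[t]]^s$ with $x(0)=\xi$ and
\[
\rk M(x(t))\le(i+2)y-2\le\rk M(\xi)+n/h.
\]
If $x'(t)=0$, then $x(t)=\tilde x(t^p)$, and we replace $x$ by $\tilde x$, which does not change the rank.
After finitely many replacements, $x'(t)\ne0$.
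\end{proof}

The next lemma is the key step. It combines \eqref{eq:frob} with the fact that $q$th powers have derivative zero.

\begin{lemma}\label{lem:derivative}
Let $s,h\ge1$ be integers and $P(x)=P_0+\sum_{i=1}^sx_iP_i$, where the $P_i$ are matrices over $\Fb$ with $n$ columns.
For all but at most $2h(2hq^h)^s$ points $\xi\in\Fb^s$, there is a nonzero $\eta\in\Fb^s$ such that every $\Fq$-subspace $W\subseteq\Fq^n$ satisfies
\[
\rk\Big(\sum_{i=1}^s\eta_iP_i\,\Big|\,W\Big)\le h\cdot\rk(P(\xi)|W)+2n/h.
\]
\end{lemma}

\begin{proof}
Let $M(x)$ be obtained by stacking $P(x)^{[0]},\dots,P(x)^{[h-1]}$.
Apply Lemma~\ref{lem:arc} with $\Delta=q^h$, and let $\xi$ and $x(t)$ be as in its conclusion.
Write $x'(t)=t^e\eta(t)$ with $\eta(t)\in\Fb[[t]]^s$ and $\eta(0)\ne0$.
Put $Q=P(x(t))$ and $D(t)=\sum_i\eta_i(t)P_i$, so that $Q'=t^eD(t)$.

In $\Fb((t))^n$, consider the decreasing subspaces $I_j=\bigcap_{0\le l<j}\ker Q^{[l]}$ for $0\le j\le h$, where $I_0$ is the whole space.
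Choose $j<h$ with $\dim I_j-\dim I_{j+1}\le n/h$, and let
\[
Y=\bigcap_{1\le l\le j}\ker Q^{[l]}.
\]
Raising all entries of a matrix to the $q$th power preserves its rank, so $\dim Y=\dim I_j$.
Since $Y\cap\ker Q=I_{j+1}$, it follows that $\dim QY\le n/h$.
Moreover, $Y$ is closed under differentiation, because $Q^{[l]}$ has derivative zero for $l\ge1$.

Now let $v\in\ker M(x(t))=I_h\subseteq I_{j+1}$.
Differentiating $Qv=0$ gives $Q'v=-Qv'\in QY$.
Hence $D(t)$ has rank at most $n/h$ on $\ker M(x(t))$.
Setting $t=0$ cannot increase a rank, so
\[
\rk\begin{pmatrix}M(\xi)\\D(0)\end{pmatrix}
\le\rk\begin{pmatrix}M(x(t))\\D(t)\end{pmatrix}
\le\rk M(x(t))+\frac nh\le\rk M(\xi)+\frac{2n}h.
\]
Thus $D(0)$ has rank at most $2n/h$ on $\ker M(\xi)$.
By \eqref{eq:frob}, this kernel meets the $\Fb$-span of $W$ in a subspace of codimension at most $h\cdot\rk(P(\xi)|W)$.
The claim follows with $\eta=\eta(0)$.
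\end{proof}

Repeating this step, we pass from one combination of $L$ matrices to all of them.

\begin{lemma}\label{lem:rigid}
For $L\ge2$ and $0<\delta<1$, there are $\delta_1>0$ and an integer $B_0$, depending only on $L$ and $\delta$, with the following property.
Let $U_1,\dots,U_L$ be matrices over $\Fb$ of equal size with $n$ columns, and write $U_\alpha=\sum_l\alpha_lU_l$.
Then there are at most $q^{B_0}$ proper subspaces of $\Fb^L$ such that, for every $\alpha$ outside their union and every $\Fq$-subspace $W\subseteq\Fq^n$,
\[
\rk(U_\alpha|W)\le\delta_1n\quad\Longrightarrow\quad\rk(U_l|W)\le\delta n\quad(l=1,\dots,L).
\]
\end{lemma}

\begin{proof}
Put $\delta_L=\delta$. For $j=L-1,\dots,1$, put $h_j=\lceil4/\delta_{j+1}\rceil$ and $\delta_j=\delta_{j+1}/(2h_j+2)$.
For a subspace $S\subseteq\Fb^L$, let $U_S$ be the stack of the matrices $U_\alpha$ over a basis of $S$.
Its row space does not depend on the basis.

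Fix $1\le j<L$ and a set of $j$ columns.
The $j\times L$ matrices with the identity in these columns form an affine space of dimension $j(L-j)$.
Taking their rows as the basis of $S$ makes $U_S$ an affine-linear function on this space, to which we apply Lemma~\ref{lem:derivative} with $h=h_j$.
Call $S$ \emph{exceptional} if it is zero or is excluded in one of these applications.
There are at most $q^{B_0}$ exceptional subspaces for a suitable $B_0=B_0(L,\delta)$.

Let $S$ have dimension $j<L$ and not be exceptional. It has a basis of the above form for some set of columns.
Lemma~\ref{lem:derivative} yields a nonzero $j\times L$ matrix $\eta$ that vanishes in these columns.
A nonzero row of $\eta$ is not in $S$, and adjoining it gives a subspace $S^+$ of dimension $j+1$ with
\[
\rk(U_{S^+}|W)\le(h_j+1)\rk(U_S|W)+2n/h_j.
\]
So $\rk(U_S|W)\le\delta_jn$ implies $\rk(U_{S^+}|W)\le\delta_{j+1}n$.
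If $\alpha$ lies in no exceptional subspace, we can start with $S=\langle\alpha\rangle$ and continue until $S=\Fb^L$.
\end{proof}

\subsection{Many Independent Equations}

\begin{lemma}\label{lem:span}
For $L\ge2$ and $0<\gamma<1$, there are positive integers $J$ and $B$, depending only on $L$ and $\gamma$, with the following property.
Let $\mathcal A\subseteq\Fb^L$ be a set that cannot be covered by $q^B$ proper subspaces.
For each $\alpha\in\mathcal A$, let $W_\alpha\subseteq\Fq^n$ be a subspace of dimension at least $n-\tau$.
Then there are a subspace $V\subseteq\Fq^n$ and elements $\alpha^{(1)},\dots,\alpha^{(J)}\in\mathcal A$, not necessarily distinct, such that
\begin{enumerate}
\item[(a)] $\dim(W_{\alpha^{(j)}}\cap V)\ge n-\tau-\gamma n$ for all $j$;
\item[(b)] the vectors $\alpha^{(j)}\otimes v$ with $1\le j\le J$ and $v\in W_{\alpha^{(j)}}\cap V$ span an $\Fb$-space of dimension at least $L(\dim V-2\gamma n)$.
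\end{enumerate}
\end{lemma}

\begin{proof}
Take $\delta_1$ and $B_0$ from Lemma~\ref{lem:rigid} for $\delta=\gamma^3$.
Put $J=\lceil L/\delta_1\rceil$ and $B=B_0+\lceil1/\gamma\rceil$.
We proceed in rounds $i=0,1,\dots$.
At the start of round $i$, we have a set $\mathcal A_i$, obtained from $\mathcal A$ by deleting the points of at most $iq^{B_0}$ proper subspaces, and a subspace $V$ with
\[
\dim V\le n-i\gamma n,\qquad\dim(W_\alpha\cap V)\ge n-\tau-i\gamma^2n\quad(\alpha\in\mathcal A_i).
\]
Initially $\mathcal A_0=\mathcal A$ and $V=\Fq^n$.
The first inequality forces $i\le1/\gamma$. Hence $\mathcal A_i$ is nonempty and all its elements satisfy (a).
Write $W'_\alpha=W_\alpha\cap V$.

Start with $Z=0\subseteq\Fb^{Ln}$.
As long as there is $\alpha\in\mathcal A_i$ for which adding the span of $\alpha\otimes W'_\alpha$ raises $\dim Z$ by more than $\delta_1n$, add this span.
This uses at most $J$ elements.
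Choose a matrix $U=(U_1\ \cdots\ U_L)$ with kernel $Z$, so that $U(\alpha\otimes v)=U_\alpha v$.
The stopping rule says that $\rk(U_\alpha|W'_\alpha)\le\delta_1n$ for all $\alpha\in\mathcal A_i$.
Delete from $\mathcal A_i$ the points of the subspaces given by Lemma~\ref{lem:rigid}, and call the rest $\mathcal A_{i+1}$. Then
\[
\rk(U_l|W'_\alpha)\le\gamma^3n\qquad(\alpha\in\mathcal A_{i+1},\ 1\le l\le L).
\]

Next, start with $V'=0$.
As long as there is $\alpha\in\mathcal A_{i+1}$ for which adding $W'_\alpha$ raises $\dim V'$ by more than $\gamma^2n$, add it.
This takes at most $\gamma^{-2}$ steps, so $\rk(U_l|V')\le\gamma n$ for every $l$.
Thus $U$ has rank at most $L\gamma n$ on $\Fb^L\otimes V'$, which gives
\[
\dim Z\ge L(\dim V'-\gamma n).
\]
If $\dim V'\ge\dim V-\gamma n$, then (b) holds for $V$ and the elements used to build $Z$, padded with arbitrary elements of $\mathcal A_i$.
Otherwise we replace $V$ by $V'$ and begin round $i+1$.
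This is allowed, since the second stopping rule gives $\dim(W'_\alpha\cap V')\ge\dim W'_\alpha-\gamma^2n$ for all $\alpha\in\mathcal A_{i+1}$.
As $i\le1/\gamma$, the process ends.
\end{proof}

We now count the matrices that satisfy such a system of equations.
To cover Gabidulin codes as well, we allow the equations to be linearized.
A \emph{form of $q$-degree at most $\kappa$} is a polynomial $\Phi(y_1,\dots,y_L)=\sum_{l=1}^L\sum_{i=0}^{\kappa}\phi_{l,i}\,y_l^{[i]}$ over $\Fqm$.
Its \emph{linear part} is the vector $(\phi_{1,0},\dots,\phi_{L,0})$.

\begin{definition}[Special Matrix]\label{def:special}
Fix $\tau$, $L\ge2$, $0<\gamma<1$, $J\ge1$ and $\kappa\ge0$.
A matrix $E\in\Fqm^{L\times n}$ is special if there are a subspace $V\subseteq\Fq^n$ and forms $\Phi_1,\dots,\Phi_J$ of $q$-degree at most $\kappa$, with linear parts $\alpha^{(1)},\dots,\alpha^{(J)}$, such that
\begin{enumerate}
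\item[(a)] each space $W_j=\{v\in V:\Phi_j(Ev)=0\}$ has dimension at least $n-\tau-\gamma n$;
\item[(b)] the vectors $\alpha^{(j)}\otimes v$ with $1\le j\le J$ and $v\in W_j$ span an $\Fb$-space of dimension at least $L(\dim V-2\gamma n)$.
\end{enumerate}
\end{definition}

The count uses certificates, a device also used for randomly punctured Reed--Solomon codes by Guo and Zhang \cite{GZ}.
To obtain the exact constant, we divide by the number of certificates that a single matrix has.

\begin{lemma}\label{lem:count}
The number of matrices in $\Fqm^{(L-1)\times n}$ that arise from a special matrix by deleting its first row is at most
\[
q^{(L-1)mn(1-R^*+6\gamma)+4LJ(\kappa+1)m}.
\]
\end{lemma}

\begin{proof}
Put $a=n-\tau-\gamma n$. Fix $V$ and $\Phi_1,\dots,\Phi_J$, and let $w=\dim V$. By (a), we may assume $a\le w\le n$.
Conditions (a) and (b) depend only on the restriction $E|_V$, which has $Lw$ entries once a basis of $V$ is fixed.
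Let $z=\max\{0,\lceil L(w-2\gamma n)\rceil\}$, so that $0\le Lw-z\le2L\gamma n$.

A \emph{certificate} is a sequence $(j_1,v_1),\dots,(j_z,v_z)$ in $\{1,\dots,J\}\times V$ for which the vectors $\alpha^{(j_i)}\otimes v_i$ are linearly independent.
We say that $E|_V$ satisfies it if $\Phi_{j_i}(Ev_i)=0$ for all $i$.
There are at most $(Jq^w)^z$ certificates.

The $z$ equations of a certificate have degree at most $q^\kappa$, and their Jacobian is the constant matrix with rows $\alpha^{(j_i)}\otimes v_i$.
Choose $z$ variables on which this matrix is invertible, and assign values in $\Fqm$ to the others.
All solutions of the remaining system are isolated, so by \eqref{eq:bezout} there are at most $q^{\kappa z}$ of them.
Hence a certificate is satisfied by at most $q^{m(Lw-z)+\kappa z}$ restrictions.

Conversely, let $E|_V$ fulfill (a) and (b), and build a certificate for it one pair at a time.
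While fewer than $z$ pairs have been chosen, (b) provides an index $j$ for which $\alpha^{(j)}\otimes W_j$ is not in the current span.
The vectors $v\in W_j$ with $\alpha^{(j)}\otimes v$ in this span form a proper $\Fq$-subspace of $W_j$.
By (a), at least $q^{a-1}$ choices of $v$ remain.
So $E|_V$ satisfies at least $q^{z(a-1)}$ certificates.
By double counting, the number of such restrictions is at most
\[
(qJ)^z\,q^{z(w-a)+m(Lw-z)+\kappa z}\le(qJ)^{Ln}\,q^{\kappa Ln}\,q^{Lw(w-a)+2L\gamma mn}.
\]

The last $L-1$ rows of $E|_V$ extend to $\Fq^n$ in $q^{(L-1)m(n-w)}$ ways.
There are at most $n+1$ values of $w$, at most $4q^{w(n-w)}$ spaces $V$ for each, and $q^{LJ(\kappa+1)m}$ choices of the forms.
The minor factors satisfy
\[
4(n+1)(qJ)^{Ln}q^{\kappa Ln}q^{LJ(\kappa+1)m}\le q^{4LJ(\kappa+1)m}.
\]
Since $L\le2(L-1)$, the remaining exponent is
\[
w(n-w)+Lw(w-a)+(L-1)m(n-w)+2L\gamma mn\le(L-1)\big(\psi(w)+4\gamma mn\big),
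\]
where $\psi(w)=w(n+w-2a)+m(n-w)$.
The function $\psi$ is convex, so its maximum on $[a,n]$ is attained at an endpoint. There we have
\begin{align*}
\psi(a)&=mn-(n-\tau-\gamma n)(m-\tau-\gamma n)\le mn-(n-\tau)(m-\tau)+2\gamma mn,\\
\psi(n)&=2n(\tau+\gamma n)\le2n\tau+2\gamma mn.
\end{align*}
By \eqref{eq:Rstar}, both values are at most $mn(1-R^*+2\gamma)$.
\end{proof}

The endpoint $w=a$ corresponds to the bound \eqref{eq:wz}, and the endpoint $w=n$ to Theorem~\ref{thm:lower}.

\section{An Upper Bound on the List Size of Linear Codes}
The argument of Zyablov and Pinsker \cite{ZP}, used in rank metric in \cite{Ding}, bounds the dimension of the span of a list.
Over $\Fqm$ this leaves room for exponentially many words. Lemmas~\ref{lem:span} and~\ref{lem:count} reduce their number to a constant.

\begin{theorem}[Upper Bound for Almost All Linear Codes]\label{thm:linear}
For every $0<\eps<1$, there are constants $C$ and $n_0$, depending only on $\eps$, such that the following holds for all $q$, all $n_0\le n\le m$ and all $0\le\tau\le n$.
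If $1\le k\le(R^*-\eps)n$, then all but a fraction $q^{-\eps mn/4}$ of the linear $[n,k]$ codes $\code$ satisfy
\[
\ell(\code,\tau)\le q^{C}.
\]
\end{theorem}

\begin{proof}
Put $\gamma=\eps/12$ and $L_0=\lceil2/\eps\rceil$.
For $2\le L<L_0$, let $J_L$ and $B_L$ be the constants of Lemma~\ref{lem:span}.
For matrices with $L$ rows, the word special refers to $J=J_L$ and $\kappa=0$.

A uniformly random linear $[n,k]$ code $\code$ contains $j$ given $\Fqm$-independent words with probability at most $q^{-jm(n-k)}$.
By \eqref{eq:ball} and the assumption on $k$, we have $|\ball(\mathbf 0)|\le4q^{m(n-k)-\eps mn}$.
We exclude three events.
\begin{enumerate}
\item[(i)] The ball $\ball(\mathbf 0)$ contains a nonzero codeword. The probability is at most $4q^{-\eps mn}$.
\item[(ii)] Some coset of $\code$ contains $L_0$ independent words of $\ball(\mathbf 0)$. Their differences give $L_0-1$ independent codewords, so the probability is at most
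\[
|\ball(\mathbf 0)|^{L_0}q^{-(L_0-1)m(n-k)}\le4^{L_0}q^{-mn}.
\]
\item[(iii)] For some $2\le L<L_0$, the last $L-1$ rows of a special matrix are independent codewords. By Lemma~\ref{lem:count}, the probability for a given $L$ is at most
\[
q^{(L-1)mn(k/n-R^*+6\gamma)+4LJ_Lm}\le q^{-\eps mn/2+4LJ_Lm}.
\]
\end{enumerate}
For $n\ge n_0(\eps)$, these probabilities sum to at most $q^{-\eps mn/4}$.
Let $\code$ avoid all three events.

If $\br\in\code$, then $\ball(\br)$ contains only one codeword, by (i).
Let $\br\notin\code$, and let $\mathcal E=(\br+\code)\cap\ball(\mathbf 0)$ be the set of error words.
We show by induction that a subset $\mathcal E'\subseteq\mathcal E$ whose $\Fqm$-span has dimension $L<L_0$ has at most $q^{B_2+\dots+B_L}$ elements.
By (ii), this proves the theorem with $C=B_2+\dots+B_{L_0-1}$.

For $L=1$, two proportional words of $\br+\code$ are equal, since $\br\notin\code$.
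For $L\ge2$, choose a basis $\be_1,\dots,\be_L$ of the span from $\mathcal E'$, and let $E$ have the rows $\be_1,\be_2-\be_1,\dots,\be_L-\be_1$.
Its last $L-1$ rows are independent codewords, so $E$ is not special, by (iii).
Put
\[
\mathcal A=\{\alpha\in\Fqm^L:\alpha E\in\mathcal E'\},\qquad W_\alpha=\ker(\alpha E).
\]
If $\mathcal A$ could not be covered by $q^{B_L}$ proper subspaces of $\Fb^L$, then Lemma~\ref{lem:span} would make $E$ special, with the forms $\sum_l\alpha^{(j)}_ly_l$.
So $\mathcal A$ has such a cover.
This splits $\mathcal E'$ into at most $q^{B_L}$ parts, each spanning a space of dimension less than $L$, and the induction hypothesis applies to each part.
\end{proof}

Together with \eqref{eq:above}, Theorem~\ref{thm:linear} solves Problem~\ref{prob} for linear codes.
In terms of the radius, fix $q$ and let $k/n\to R\in(0,1)$ and $m/n\to\beta\in[1,\infty)$.
The supremum of the relative radii $\tau/n$ at which linear codes can have bounded lists is
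\[
\min\left\{\frac{1+\beta-\sqrt{(\beta-1)^2+4\beta R}}2,\ \frac{\beta(1-R)}2\right\},
\]
and allowing lists of size $q^{o(n)}$ does not change it.
The first term is the radius obtained from the bound of \cite{WZ12}.
It is optimal for linear codes when $\beta\ge2/(1+R)$, and for smaller $\beta$ it must be replaced by the second term.

\section{An Upper Bound on the List Size of Low-Rate Gabidulin Codes}
The codes of Theorem~\ref{thm:linear} need not have maximum rank distance.
For Gabidulin codes, only the evaluation vector is random, and we apply Lemma~\ref{lem:count} with $L=2$ to this vector.

\begin{theorem}[Upper Bound for Almost All Low-Rate Gabidulin Codes]\label{thm:gab}
For every $0<\eps<1$, there are constants $C$ and $R_0>0$, depending only on $\eps$, such that the following holds for all $q$ and all $n\le m$.
If $1\le k\le R_0n$ and $\tau\le(1-\eps)\min\{n,m/2\}$, then all but a fraction $4q^{-\eps mn/8}<1$ of the evaluation vectors $\bg$ satisfy
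\[
\ell(\mathcal G_{\bg}(n,k),\tau)\le q^C.
\]
\end{theorem}

\begin{proof}
The assumption on $\tau$ gives $R^*\ge\eps/2$.
Put $\gamma=\eps/24$ and $N=2^{\lceil1/\gamma\rceil}$.
Take $J$ and $B$ from Lemma~\ref{lem:span} with $L=2$. As repetitions are allowed, we may assume $J\ge N$.
Put $\kappa=k-1$, $C=2NB$ and $R_0=\eps/(72J)$.

Suppose that, for some $\br$, there is a set $\mathcal F$ of more than $q^C$ linearized polynomials $f$ of $q$-degree less than $k$ for which $W_f=\ker(\br-f(\bg))$ has dimension at least $n-\tau$.
We claim that, for some $f^*\in\mathcal F$ and some $0\le i<k$, the matrix
\[
E=\begin{pmatrix}\br-f^*(\bg)\\ \bg^{[i]}\end{pmatrix}
\]
is special.

Once $f^*$ and $i$ are chosen, we attach a form $\Phi_f$ to each $f\in\mathcal F$. Let $\nu=\val(f-f^*)$, with $\val0=\infty$.
\begin{itemize}
\item If $\nu\ge i$, write $(f-f^*)(x)=\tilde f(x^{[i]})$ and put $\Phi_f=y_1-\tilde f(y_2)$. The linear part is $(1,f^*_i-f_i)$.
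\item If $\nu<i$, write $\big((f-f^*)(x)\big)^{[i-\nu]}=\tilde f(x^{[i]})$ and put $\Phi_f=y_1^{[i-\nu]}-\tilde f(y_2)$. The linear part is a nonzero multiple of $(0,1)$.
\end{itemize}
In both cases, $\Phi_f$ has $q$-degree at most $\kappa$, and $\{v\in\Fq^n:\Phi_f(Ev)=0\}=W_f$.

\emph{Case 1: for some $i$, more than $q^B$ members of $\mathcal F$ agree in all coefficients of index less than $i$ and have pairwise distinct coefficients of index $i$.}
Let $f^*$ be one of them.
The linear parts of their forms are pairwise non-proportional, so they cannot be covered by $q^B$ proper subspaces of $\Fb^2$.
By Lemma~\ref{lem:span}, $E$ is special.

\emph{Case 2: there is no such $i$.}
Split $\mathcal F$ according to the first coefficient on which its members do not all agree.
There are at least two and at most $q^B$ classes.
Keep a largest class, and set aside one polynomial from another class.
Since $|\mathcal F|>q^{2NB}$, this can be done $2N$ times, always splitting the class that was kept.
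Let $f^*$ belong to the last class kept.
The values $\val(f-f^*)$ of the polynomials set aside are strictly increasing.
Taking every second one gives $f^{(1)},\dots,f^{(N)}$ for which consecutive values differ by at least two.

For an interval $I\subseteq\{1,\dots,N\}$, let $V_I=\sum_{j\in I}W_{f^{(j)}}$.
Start with the whole interval, and pass to one of its halves whenever this lowers $\dim V_I$ by more than $\gamma n$.
This happens fewer than $1/\gamma$ times.
We therefore stop at an interval $I$ of length at least two whose lower half $I^-$ and upper half $I^+$ satisfy
\[
\dim V_{I^\pm}\ge\dim V_I-\gamma n.
\]
Choose $i$ larger than $\val(f^{(j)}-f^*)$ for all $j\in I^-$ and smaller than this value for all $j\in I^+$.
The linear parts of the forms are then multiples of $(0,1)$ on $I^-$ and equal to $(1,0)$ on $I^+$.
For $V=V_I$ and the forms indexed by $I$, condition (a) of Definition~\ref{def:special} holds because $W_{f^{(j)}}\subseteq V$.
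The span in (b) has dimension $\dim V_{I^-}+\dim V_{I^+}\ge2(\dim V-\gamma n)$.
So $E$ is special, which proves the claim.

The vector $\bg$ is determined by $i$ and the second row of $E$.
By Lemma~\ref{lem:count}, the number of evaluation vectors with a list larger than $q^C$ is at most
\[
k\,q^{mn(1-\eps/4)+8Jkm}\le q^{mn(1-\eps/4)+9Jkm}\le q^{mn(1-\eps/8)}.
\]
There are at least $q^{mn}/4$ evaluation vectors, which gives the stated fraction.
It is less than one because $1\le R_0n$ implies $\eps n\ge72$.
\end{proof}

The radius in Theorem~\ref{thm:gab} is optimal up to the factor $1-\eps$.
A ball of radius $n$ contains the whole code, and for $\tau\ge(1+\eps)m/2$, Theorem~\ref{thm:lower} gives a list of size at least $q^{\eps m}$ already for $k=1$.
Consequently, for every fixed ratio $m/n>1$, Gabidulin codes of some positive rate have bounded lists at a relative radius above $1/2$.
Relative radii approaching $1$ are reached at small positive rates if and only if $m/n\ge2$.

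We have not optimized the constants $C$ and $R_0$.
Our proofs leave open whether Gabidulin codes attain the threshold $R^*$ at every fixed positive rate.

\end{document}
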